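# CATE Model Selection Is Equivalent to ATE Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of the conditional average treatment effect (CATE) cannot be validated against observed labels. Existing guarantees for competing with the best of $M$ candidates therefore add a nuisance remainder to the regression rate $\log(M)/n$. We determine how large this remainder must be. Fix any model for the nuisance functions, and let $r_k$ be the minimax error for estimating the average treatment effect (ATE) from $k$ samples, with failure probability about $1/M$. We show that regret $\log(M)/n+\frac1n\sum_{k\le n}r_k^2$ is attainable with leading constant one, by a form of Q-aggregation that calls any ATE estimator as a black box. A converse reduction shows that this is optimal up to one factor of $\log n$ in every model with an uninformative stratum. That factor cannot be removed on either side. As consequences, root-mean-square nuisance rates of $n^{-1/4}$ can leave every method with regret $n^{-1/2}$. With an arbitrary propensity score, the optimal remainder is the squared Rademacher complexity of any convex symmetric outcome class, up to logarithms.

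## 1 Introduction

Personalized decisions rest on estimates of the conditional average treatment effect
$$\tau_0(X)=\mathbb E[Y(1)-Y(0)\mid X].$$
An analyst typically fits several models $f_1,\dots,f_M$ and uses $n$ held-out units to choose or combine them. The quality of the result $\hat f$ is measured by its regret,
$$\mathcal S(\hat f)=\|\hat f-\tau_0\|^2-\min_{j\le M}\|f_j-\tau_0\|^2 .$$
In regression the optimal regret is $\log(M)/n$ (Tsybakov, 2003; Lecué and Rigollet, 2014). Individual treatment effects are never observed, so the usual approach is to validate against a proxy loss built from estimated nuisance functions. There is no agreement on which proxy to use (Curth and van der Schaar, 2023).

Lan and Syrgkanis (2024) proved that Q-aggregation with the doubly robust loss has regret
$$O\big(\log(M)/n+\mathbb E[\mathrm{Bias}(X)^2]\big),\tag{1}$$
where the bias is a conditional mean of the product of two nuisance errors. Their bound holds even if every candidate is far from the truth. Its first term is optimal, but the second belongs to one particular method, and it dominates when confounding is hard to model. We ask what the best possible method pays for the missing labels.

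**Contributions and prior work.** We show that the price is set by a scalar problem. Let $r_k$ be the minimax error for the ATE from $k$ samples, with failure probability about $1/M$. Our main theorem states that, apart from the term $\log(M)/n$,
$$\max_{k\le n}\frac kn\,r_k^2\ \lesssim\ \text{minimax regret}\ \lesssim\ \frac1n\sum_{k=1}^n r_k^2 .\tag{2}$$
The constants are universal and the nuisance model is arbitrary, except that the lower bound needs a stratum of uninformative units. The two sides differ by at most a factor $1+\log n$, and they agree when $r_k\asymp k^{-a}$ with $a<1/2$.

The right side of (2) is the area under the squared learning curve of the ATE. We show that, for every regular curve, it is exactly the best guarantee that the curve implies. Small sample sizes enter because two candidates may disagree only on a subgroup of $k$ units, and comparing them then requires the ATE of that subgroup.

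The theorem converts results about the ATE into results about model selection. We give three examples.

* **Mean-square rates do not multiply.** Both nuisances can be learnable at rate $n^{-1/4}$, and the ATE at rate $n^{-1/2}$, while every method has regret of order at least $n^{-1/2}$.
* **A propensity model is not needed.** For a convex symmetric outcome class, the optimal remainder is its squared Rademacher complexity, up to logarithms. For $\beta$-Hölder outcomes in dimension $d>2\beta$ we obtain $n^{-2\beta/d}$. With an arbitrary propensity, (1) gives the regression rate $n^{-2\beta/(2\beta+d)}$.
* **Misspecification is costly.** With a confounder taking $K$ values and fixed $M$, the minimax regret is of order $K/(n\log K)$. It drops to $O(\sqrt K/n)$ if one candidate is correct. Regression has no such gap.

Earlier selection guarantees analyze particular proxy losses, and earlier minimax theory for the CATE treats particular smoothness classes. Appendix A compares our results with both and credits the techniques we borrow.

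## 2 Preliminaries

We observe i.i.d. units $Z=(W,O)$. Here $W$ contains the covariates, and $O$ contains the treatment $D$, the outcome $Y$ and any instrument.

**Nuisance models.** A nuisance model is a set $G$. Each $g\in G$ specifies a conditional law of $O$ given $W$ and an effect function $\tau_g(w)\in[-1,1]$. Under conditional exogeneity,
$$\tau_g(w)=\mathbb E[Y\mid D=1,W=w]-\mathbb E[Y\mid D=0,W=w].$$
With an instrument, $\tau_g$ can be the conditional effect on compliers. Our general results do not depend on how $\tau_g$ is identified.

As in Lan and Syrgkanis (2024), the law $Q$ of $W$ is unrestricted, and the candidates may depend on only part of the covariates. We write $P_{g,Q}$ for the law of $Z$, $X=x(W)$ for the features, and $\tau_0(X)=\mathbb E[\tau_g(W)\mid X]$. Candidates take values in $[-1,1]$ and are fixed or trained on separate data. Procedures may be randomized.

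**Minimax regret.** Let $\mathcal R_n(M,\delta)$ be the infimum of all $\epsilon\ge0$ with the following property. For every feature map and every list of at most $M$ candidates, some procedure returns from $n$ samples a function $\hat f$ of $X$ such that
$$\sup_{g,Q}\ \Pr\big(\mathcal S(\hat f)>\epsilon\big)\le\delta .$$
The output need not be a combination of the candidates.

**The ATE learning curve.** Let $r_k(\delta)$ be the infimum of all $r$ for which some estimator $T$ satisfies
$$\sup_{g,Q}\ \Pr\big(|T(Z_1,\dots,Z_k)-\mathbb E_Q\tau_g(W)|>r\big)\le\delta .$$
Define
$$\mathrm{Area}_n(\delta)=\frac1n\sum_{k=1}^n r_k(\delta)^2,\qquad \mathrm{Peak}_n(\delta)=\max_{1\le k\le n}\frac kn\,r_k(\delta)^2 .$$
Since $r_k$ is nonincreasing and $r_k^2\le n\,\mathrm{Peak}_n/k$,
$$\mathrm{Peak}_n(\delta)\le\mathrm{Area}_n(\delta)\le(1+\log n)\,\mathrm{Peak}_n(\delta).\tag{3}$$

**Notation.** We write $P$ and $P_n$ for population and sample means, and $\|\cdot\|$ and $\|\cdot\|_n$ for the corresponding $L^2$ norms. For $\theta$ in the simplex $\Theta$, let $f_\theta=\sum_j\theta_jf_j$ and
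$$V(\theta)=\frac12\sum_{j,l}\theta_j\theta_l\|f_j-f_l\|^2=\sum_j\theta_j\|f_j\|^2-\|f_\theta\|^2 .$$
Its sample version is $V_n$. Constants $c,C>0$ may change between lines and are universal unless stated otherwise.

## 3 Q-Aggregation with an ATE Oracle

Let $T$ be any routine that takes a sample and returns an estimate of its ATE. It may fit nuisances, match units or compute balancing weights. It need not be an average of pseudo-outcomes, so it need not define a loss. We use it to estimate the risk differences
$$\Gamma_{jl}=\|f_j-\tau_0\|^2-\|f_l-\tau_0\|^2=P(f_j^2-f_l^2)-2P\big[(f_j-f_l)\tau_0\big].$$

**Algorithm (Subgroup Q-aggregation).** For each pair $j<l$, put $\Delta=f_j-f_l$ and carry out two steps.

1. *Round.* If $\Delta(X_i)\ne0$, let $u_i$ be the signed power of two with $\Delta(X_i)/u_i\in(1/2,1]$. Independently across units, set $\omega_i=u_i$ with probability $\Delta(X_i)/u_i$. In all other cases set $\omega_i=0$.
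2. *Compare.* For each value $u\neq0$ that occurs, run $T$ on the $N_u$ units with $\omega_i=u$, and call the result $T_u$. Set
$$\hat\Gamma_{jl}=P_n(f_j^2-f_l^2)-\frac2n\sum_u uN_uT_u,\qquad \hat\Gamma_{lj}=-\hat\Gamma_{jl}.$$

With $\hat\Gamma_{jj}=0$, return $f_{\hat\theta}$, where
$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \max_{l\le M}\Big\{\sum_j\theta_j\Big(\hat\Gamma_{jl}+\frac14\|f_j-f_l\|_n^2\Big)-\frac12V_n(\theta)\Big\}.\tag{4}$$

**Theorem 1 (Black-Box Guarantee).** *Fix the true $g$ and $\delta\in(0,1)$. Let $\tilde\tau(w)\in[-1,1]$ be a function, let $b_1\ge\dots\ge b_n\ge0$, and let $v\ge1$. For $k$ samples from $P_{g,Q}$, write $e=T(Z_1,\dots,Z_k)-\mathbb E_Q\tilde\tau(W)$. Suppose that one of the following conditions holds for all $Q$ and all $k\le n$:*
$$\log\mathbb E\exp(\lambda e)\le|\lambda|b_k+\frac{\lambda^2v}{2k}\quad\text{for all }\lambda\in\mathbb R,\tag{A}$$
$$\mathbb E(|e|-b_k)_+\le\frac{\delta}{M^2}\,b_k .\tag{B}$$
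*Put $\mathrm{Bias}(X)=\mathbb E[\tilde\tau(W)-\tau_g(W)\mid X]$. Then with probability at least $1-\delta$,*
$$\mathcal S(f_{\hat\theta})\le C\Big(\frac{v\log(M/\delta)}n+\frac1n\sum_{k=1}^nb_k^2+\mathbb E[\mathrm{Bias}(X)^2]\Big).$$

The theorem contains (1). Let $T$ average a doubly robust pseudo-outcome $\hat Y$ whose nuisances were fitted elsewhere, and rescale so that $|\hat Y|\le1$. Then (A) holds with $\tilde\tau=\mathbb E[\hat Y\mid W]$, $b_k=0$ and $v=1$. In the rest of the paper we take $\tilde\tau=\tau_g$.

**Remark 1 (Computation and adaptivity).** Problem (4) is convex, and each comparison passes each unit to $T$ at most once. The algorithm does not use $b_k$, $v$ or $G$. If $T$ adapts to unknown structure in the nuisances, so does the ensemble.

**Remark 2 (Relation to Q-aggregation).** Suppose $\hat\Gamma_{jl}=\hat R_j-\hat R_l$ for an empirical square loss $\hat R$. The objective in (4) is then nonpositive exactly when $\theta$ satisfies the first-order conditions for minimizing $\sum_j\theta_j\hat R_j-\frac14V_n(\theta)$. This is Q-aggregation with mixing parameter $\nu=3/4$. The form (4) still applies when the comparisons come from no loss, and even when they are cyclic.

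## 4 The Minimax Regret

We say that $G$ has a *null stratum* if there are two covariate values $w_\circ\neq w_\circ'$ at which all $g\in G$ have one common conditional law and zero effect. Units ineligible for treatment are an example. The condition lets us place a subgroup inside a population that reveals nothing about it. In applications we obtain it by passing to a submodel.

**Theorem 2 (Main Theorem).** *Let $G$ be any nuisance model, $M\ge2$ and $\delta\le\min\{1/16,1/M\}$. Then*
$$\mathcal R_n(M,\delta)\le C\Big(\mathrm{Area}_n(\delta)+\frac{\log(1/\delta)}n\Big),$$
*and subgroup Q-aggregation attains this bound for a suitable $T$. If $G$ has a null stratum and $\kappa=\sup_{g,w}|\tau_g(w)|$, then*
$$\mathcal R_n(M,\delta)\ge\mathcal R_n(2,\delta)\ge c\Big(\mathrm{Peak}_n(\delta)+\kappa^2\min\Big\{1,\frac{\log(1/\delta)}n\Big\}\Big).$$

By (3), the two bounds match up to $\log n$ whenever $\kappa\asymp1$ and $\log(1/\delta)\le n$. The lower bound is also a reduction: it turns any selection method into an ATE estimator. Its proof uses a binary feature $X$. It applies equally to $X=W$ for methods that return an ensemble $f_\theta$.

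**Remark 3 (Other confidence levels).** If $\delta>1/M$, we do not claim a sharp dependence on $M$. However, the median argument in Lemma 10 gives, for all $M\ge2$ and $\delta\le1/16$, in any model with a null stratum,
$$c\,\mathrm{Peak}_n(1/16)\le\mathcal R_n(M,\delta)\le C\log(M/\delta)\big(\mathrm{Area}_n(1/16)+1/n\big).$$

### 4.1 The Area Cannot Be Improved

In a randomized trial with fixed $M$ and $\delta$, we have $r_k\asymp k^{-1/2}$, while Theorem 1 gives regret $O(1/n)$. So the peak in Theorem 2 cannot be replaced by the area. The next theorem shows that the area cannot be replaced by any quantity of smaller order computed from an upper bound on the learning curve.

**Theorem 3 (Sharpness for Every Curve).** *Let $\delta\le1/16$ and $1\ge a_1\ge\dots\ge a_n$. Suppose $ka_k$ is nondecreasing and $a_k^2\ge\min\{1,\log(1/\delta)/k\}$. There is a model with conditional exogeneity, propensities in $[1/4,3/4]$ and a null stratum such that*
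$$r_k(\delta)\le Ca_k\ \text{ for all }k\le n,\qquad\mathcal R_n(2,1/4)\ge\frac1{216\,n}\sum_{k=1}^na_k^2 .$$
*The lower bound holds with $X=W$, with $Q$ known, and with $\tau_0$ equal to one of the two candidates.*

Taking $a_k\asymp k^{-1/2}$ gives a model in which the ATE is as easy as in a randomized trial at every sample size up to $n$. Yet choosing between two CATE models costs $\log(n)/n$.

### 4.2 A Limit of Double Robustness

To bound the remainder in (1) by a product of rates, Lan and Syrgkanis (2024) need $L^4$ or $L^\infty$ nuisance guarantees, or a norm comparison on the library. The construction behind Theorem 3 shows that every method needs some such addition.

**Corollary 4 (Mean-Square Rates Do Not Suffice).** *For every $n$ there is a model with conditional exogeneity and propensities in $[1/4,3/4]$ such that, at any fixed confidence level:*

* *the propensity and the outcome regression can be estimated with $L^2$ error $O(n^{-1/4})$;*
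* *the ATE can be estimated with error $O(n^{-1/2})$.*

*Nevertheless, $\mathcal R_n(2,1/4)\ge\frac29n^{-1/2}$.*

## 5 Q-Aggregation without a Propensity Model

Let $\mathcal H$ be a pointwise separable class of functions with values in $[-1/2,1/2]$. Consider the model with conditional exogeneity and $|Y|\le1/2$ in which both outcome regressions belong to $\mathcal H$. The propensity $p(w)$ is any function with values in $[\eta,1-\eta]$, for a fixed $\eta\in(0,1/2)$. In this section and the next, constants may depend on $\eta$.

With independent uniform signs $\sigma_i$, define
$$\mathfrak R_k=\sup_{w_1,\dots,w_k}\mathbb E\sup_{h\in\mathcal H}\Big|\frac1k\sum_{i=1}^k\sigma_ih(w_i)\Big| .$$

**Theorem 5 (Arbitrary Propensity).** *For $n\ge2$, subgroup Q-aggregation with balancing weights gives*
$$\mathcal R_n(M,\delta)\lesssim\frac{\log(M/\delta)}n+\frac1n\sum_{k=1}^n\mathfrak R_k^2\lesssim\frac{\log(M/\delta)}n+\mathfrak R_n^2\log n .$$
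*There is a constant $\delta_0>0$ such that, if $\mathcal H$ is convex and symmetric and $\delta\le\delta_0$,*
$$\mathcal R_n(2,\delta)+\frac1n\gtrsim\frac{\mathfrak R_n^2}{\log^4n}.$$
*For a $\beta$-Hölder ball on $[0,1]^d$ with $\beta<d/2$, $\delta\le\delta_0$ and $n$ large, with constants depending also on the ball,*
$$(n\log n)^{-2\beta/d}\lesssim\mathcal R_n(M,\delta)\lesssim\frac{\log(M/\delta)}n+n^{-2\beta/d}.$$

In particular, every class with $\mathfrak R_k\lesssim k^{-1/2}$ gives regret $O(\log(Mn/\delta)/n)$. This covers balls in the Hilbert space of a bounded kernel and convex hulls of bounded VC classes, such as ensembles of trees of fixed size. No estimate of the propensity is required.

## 6 Discrete Confounders and the Cost of Misspecification

Now let $W$ take $K$ values, and let $\mathcal H$ contain all functions with values in $[-1/2,1/2]$. The ATE learning curve is known here (Zeng et al., 2024; Tan and Syrgkanis, 2026), and Theorem 2 gives the exact order of the regret.

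**Corollary 6 (Discrete Confounders).** *Fix $M\ge2$ and $\delta\le\delta_0$. For $n$ large and $\log^2n\le K\le n\log n$, with constants depending on $M,\delta,\eta$,*
$$\mathcal R_n(M,\delta)\asymp\frac K{n\log K}.$$
*The same rate is optimal among ensembles when $X=W$.*

**Proposition 7 (Well-Specified Libraries).** *In the same model, suppose $X=W$ and $\tau_0$ is one of the candidates. Let $L=\log(M/\delta)$. Some selector has regret at most $C(L+\sqrt{KL})/n$ with probability at least $1-\delta$.*

At $K=n$ the two rates are $1/\log n$ and $n^{-1/2}$. It is therefore the requirement to compete with imperfect candidates that makes model selection as hard as estimating the ATE.

## References

Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation. *COLT*.

Brudnyi, Yu. and Krugljak, N. (1991). *Interpolation Functors and Interpolation Spaces*. North-Holland.

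Curth, A. and van der Schaar, M. (2023). In search of insights, not magic bullets. *ICML*.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Foster, D. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.* 51.

Goldenshluger, A. (2009). A universal procedure for aggregating estimators. *Ann. Statist.* 37.

Han, K. and Wu, H. (2022). Ensemble method for estimating individualized treatment effects. arXiv:2202.12445.

Han, Q. and Wellner, J. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

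Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Juditsky, A. and Nemirovski, A. (2021). Aggregating estimates by convex optimization. arXiv:2107.07836.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *JMLR* 21.

Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Kim, S.-J. (2026). Structure-adaptive estimation of heterogeneous treatment effects with kernel methods. arXiv:2602.18958.

Lan, H. and Syrgkanis, V. (2024). Causal Q-aggregation for CATE model selection. *AISTATS*. arXiv:2310.16945.

Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Ann. Statist.* 42.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

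Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* 152.

Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika* 108.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Tsybakov, A. (2003). Optimal rates of aggregation. *COLT*.

van der Laan, M. and Dudoit, S. (2003). Unified cross-validation methodology for selection among estimators. U.C. Berkeley technical report.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

---

# Appendix

## A Detailed Comparison with Prior Work

**Proxy losses.** Oracle inequalities with estimated nuisances go back to van der Laan and Dudoit (2003). Nie and Wager (2021) and Foster and Syrgkanis (2023) analyze orthogonal losses, and Han and Wu (2022) analyze stacking in trials. The closest work is Lan and Syrgkanis (2024), whose bound under a uniform prior is the case $b_k=0$ of Theorem 1. We do not treat their nonuniform priors.

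Kim (2026) selects among polynomially many CATE models without a propensity estimate when the outcome regressions lie in a kernel space. That result allows weak overlap, which Theorem 5 does not. Theorem 5 covers arbitrary outcome classes, has leading constant one, and includes a lower bound.

**Minimax theory.** Kennedy et al. (2024) and Liu and Neykov (2026) derive pointwise and global rates for estimating a Hölder CATE, under conditions on the covariate density. Our problem assumes no structure on the candidates and allows every covariate law. Our lower bounds need not persist if that law is restricted. Jin and Syrgkanis (2024) show that the product of $L^2$ nuisance errors is the optimal structure-agnostic remainder for the ATE. Corollary 4 shows that its square is not attainable in model selection.

**Techniques.** Q-aggregation was analyzed by Dai et al. (2012) and Lecué and Rigollet (2014). Aggregation through pairwise linear functionals or tests appears in Goldenshluger (2009) and Juditsky and Nemirovski (2021). Bousquet et al. (2019) use a minimax argument to combine comparisons in density estimation.

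Lemma 9 plays the role that multiplier inequalities play for empirical processes (Han and Wellner, 2019). Lemma 10 uses the interval intersection device of Devroye et al. (2016). Estimation by bisection over tests is due to Donoho and Liu (1991). The sparse set in the proof of Theorem 3 is a discretizing sequence in the sense of interpolation theory (Brudnyi and Krugljak, 1991). The weights in Appendix E are a version of minimax balancing (Kallus, 2020; Hirshberg and Wager, 2021).

To our knowledge, the two reductions between selection and ATE estimation, the area formula and its sharpness are new.

## B Proof of the Black-Box Guarantee

**Lemma 8.** *Suppose that for all $j,l$,*
$$|\hat\Gamma_{jl}-\Gamma_{jl}|\le\tfrac14\|f_j-f_l\|_n^2+\epsilon,\qquad\|f_j-f_l\|_n^2\le2\|f_j-f_l\|^2+\epsilon .$$
*Then $\mathcal S(f_{\hat\theta})\le5\epsilon/4$.*

*Proof.* For $\theta,q\in\Theta$, let
$$\Phi(\theta,q)=\sum_{j,l}\theta_jq_l\big(\hat\Gamma_{jl}+\tfrac14\|f_j-f_l\|_n^2\big)-\tfrac12V_n(\theta).$$
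This function is continuous, convex in $\theta$ and affine in $q$. Antisymmetry of $\hat\Gamma$ gives $\Phi(q,q)=0$. By the minimax theorem,
$$\max_q\Phi(\hat\theta,q)=\max_q\min_\theta\Phi(\theta,q)\le0 .$$
The second hypothesis gives $V(\hat\theta)\ge\frac12V_n(\hat\theta)-\epsilon/4$. Hence, for every $l$,
$$\|f_{\hat\theta}-\tau_0\|^2-\|f_l-\tau_0\|^2=\sum_j\hat\theta_j\Gamma_{jl}-V(\hat\theta)\le\max_q\Phi(\hat\theta,q)+\frac{5\epsilon}4\le\frac{5\epsilon}4.\qquad\square$$

**Lemma 9.** *Let $u$ range over finitely many signed powers of two, and let $N_u\in\{1,\dots,n\}$. If $b_1\ge\dots\ge b_n\ge0$, then*
$$\sum_u|u|N_ub_{N_u}\le\Big(6\sum_uu^2N_u\Big)^{1/2}\Big(\sum_{k=1}^nb_k^2\Big)^{1/2}.$$

*Proof.* In a set of distinct positive powers of two, the elements smaller than $u$ sum to at most $u$. Expanding the square gives $(\sum u)^2\le3\sum u^2$. When both signs are allowed, $(\sum|u|)^2\le6\sum u^2$.

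Monotonicity gives $Nb_N\le\sum_{k\le N}b_k$. Therefore
$$\sum_u|u|N_ub_{N_u}\le\sum_{k=1}^nb_k\sum_{u:N_u\ge k}|u|\le\sum_{k=1}^nb_k\Big(6\sum_{u:N_u\ge k}u^2\Big)^{1/2}.$$
The Cauchy–Schwarz inequality finishes the proof. $\square$

**Proof of Theorem 1.** Put
$$L=\log(4M^2/\delta),\qquad \rho^2=\frac{vL}n+\frac1n\sum_{k=1}^nb_k^2+\mathbb E[\mathrm{Bias}(X)^2].$$
Fix a pair $j<l$. The rounding satisfies $\mathbb E[\omega\mid Z]=\Delta(X)$ and $|\omega|\le2|\Delta(X)|$.

Let $Q_u$ be the law of $W$ given $\omega=u$. Put $\psi_u=\mathbb E_{Q_u}\tilde\tau(W)$, $e_u=T_u-\psi_u$ and $\xi=f_j^2-f_l^2-2\omega\psi_\omega$. Since $\mathbb E[\omega\psi_\omega]=\mathbb E[\omega\tilde\tau]=\mathbb E[\Delta\tilde\tau]$,
$$\hat\Gamma_{jl}-\Gamma_{jl}=(P_n-P)\xi-\frac2n\sum_uuN_ue_u-2\,\mathbb E[\Delta(X)\mathrm{Bias}(X)].\tag{5}$$
The last term is at most $2\rho\|\Delta\|$ in absolute value.

*Sampling error.* We have $|\xi|\le6|\Delta|\le12$ and $\Delta^2\le2|\Delta|$. By Bernstein's inequality, with probability at least $1-4e^{-L}$,
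$$|(P_n-P)\xi|+|(P_n-P)\Delta^2|\le C(\rho\|\Delta\|+\rho^2).\tag{6}$$

*Oracle error.* The weight $\omega$ is independent of $O$ given $W$. So, conditionally on $\omega_1,\dots,\omega_n$, the groups are independent, and group $u$ is an i.i.d. sample of size $N_u$ from $P_{g,Q_u}$. We work under this conditioning and write $B=\sum_u|u|N_ub_{N_u}$.

Under (A),
$$\log\mathbb E\exp\Big(\lambda\sum_uuN_ue_u\Big)\le|\lambda|B+\frac{\lambda^2v}2\sum_uu^2N_u .$$
Hence $|\sum_uuN_ue_u|\le B+(2vL\sum_uu^2N_u)^{1/2}$, except with probability $2e^{-L}$.

Under (B), the variable $\sum_u|u|N_u(|e_u|-b_{N_u})_+$ has mean at most $\delta B/M^2$. By Markov's inequality, $|\sum_uuN_ue_u|\le2B$, except with probability $\delta/M^2$.

We have $\sum_uu^2N_u\le4n\|\Delta\|_n^2$. In either case, Lemma 9 shows that with probability at least $1-\delta/M^2$,
$$\Big|\frac1n\sum_uuN_ue_u\Big|\le C\rho\|\Delta\|_n .\tag{7}$$

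*Putting it all together.* For each pair, (6) or (7) fails with probability at most $2\delta/M^2$. Both therefore hold for all pairs with probability at least $1-\delta$. On this event, (6) gives
$$\|\Delta\|^2\le2\|\Delta\|_n^2+C\rho^2,\qquad\|\Delta\|_n^2\le2\|\Delta\|^2+C\rho^2 .$$
Substituting in (5),
$$|\hat\Gamma_{jl}-\Gamma_{jl}|\le C\rho\|\Delta\|_n+C\rho^2\le\tfrac14\|\Delta\|_n^2+C'\rho^2 .$$
Lemma 8 completes the proof. $\square$

## C Proof of the Main Theorem

We use the following bound twice. If $s$ independent events each have probability at most $\delta\le1/16$, then
$$\Pr(\text{at least }s/2\text{ of them occur})\le2^s\delta^{s/2}\le\delta^{s/4}.\tag{8}$$

### C.1 Upper Bound

A minimax estimator may fail badly with probability $\delta$ in each subgroup. The next lemma controls the size of these failures, which avoids a union bound over subgroups.

**Lemma 10.** *Let $\delta\le1/16$. There are a routine $T$ and numbers $b_1\ge\dots\ge b_n$ such that, for all $g$, $Q$ and $k\le n$, the error $e=T-\mathbb E_Q\tau_g$ satisfies $\mathbb E(|e|-b_k)_+\le\delta^3b_k$. Moreover,*
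$$\frac1n\sum_{k=1}^nb_k^2\le C\Big(\mathrm{Area}_n(\delta)+\frac1n\Big).$$

*Proof.* Write $\psi=\mathbb E_Q\tau_g$, $r_0(\delta)=1$ and $\bar r_i=r_i(\delta)+n^{-1/2}$. For each $i$, fix an estimator from $i$ samples that has error at most $\bar r_i$ with probability at least $1-\delta$. For $i=0$ use the constant zero.

Given $k$ samples and $j\ge1$, apply this estimator to $16j$ disjoint blocks of size $\lfloor k/(16j)\rfloor$. Let $I_j$ be the closed interval centered at the median of the results, with radius $\rho_{k,j}=\bar r_{\lfloor k/(16j)\rfloor}$. By (8), $\Pr(\psi\notin I_j)\le\delta^{4j}$. When $16j>k$, the interval is deterministic and contains $\psi$.

Let $\hat\jmath$ be the least $j$ with $\bigcap_{i\ge j}I_i\ne\emptyset$, and let $T$ be the midpoint of that intersection. Let $J$ be the least $j$ such that $\psi\in I_i$ for all $i\ge j$. Then $\hat\jmath\le J$, so both $T$ and $\psi$ lie in $I_J$, and $|e|\le2\rho_{k,J}$. For $j\ge2$,
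$$\Pr(J=j)\le\Pr(\psi\notin I_{j-1})\le\delta^{4(j-1)}\le\delta^32^{1-j}.$$

Set $b_k=4\sum_{j\ge1}2^{-j}\rho_{k,j}$. This is nonincreasing in $k$ and at least $2\rho_{k,1}$. Hence
$$\mathbb E(|e|-b_k)_+\le\sum_{j\ge2}2\rho_{k,j}\,\delta^32^{1-j}\le\delta^3b_k .$$
Finally, by Jensen's inequality,
$$\sum_{k=1}^nb_k^2\le16\sum_{j\ge1}2^{-j}\sum_{k=1}^n\rho_{k,j}^2\le16\sum_{j\ge1}2^{-j}\,16j\sum_{i=0}^n\bar r_i^2=512\sum_{i=0}^n\bar r_i^2 .\qquad\square$$

Since $\delta\le1/M$, we have $\delta^3\le\delta/M^2$. So condition (B) holds with $\tilde\tau=\tau_g$. Theorem 1 with $v=1$ gives the upper bound, because $\log(M/\delta)\le2\log(1/\delta)$.

### C.2 Lower Bound

Fix $\epsilon>\mathcal R_n(2,\delta)$, put $L=\log(1/\delta)$, and take $X=\mathbf 1\{W\ne w_\circ\}$.

Consider estimating $\psi=\mathbb E_Q\tau_g$ from draws of $P_{g,Q}$. Relabeling $w_\circ$ as $w_\circ'$ does not change $\psi$ and keeps the data in the model. We may therefore assume $Q(\{w_\circ\})=0$.

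For $m\in(0,1]$, let $P^m$ be the law of a unit that is drawn from $P_{g,Q}$ with probability $m$ and otherwise has $W=w_\circ$. This law belongs to the model. Its CATE is $\psi X$, and
$$\|f-\tau_0\|^2=m\big(f(1)-\psi\big)^2+(1-m)f(0)^2 .\tag{9}$$
The conditional law at $w_\circ$ is known. So we can simulate $n$ draws from $P^m$ using a $\mathrm{Binomial}(n,m)$ number of draws from $P_{g,Q}$.

**Step 1: small subgroups.** Take $g$ and $w$ with $t=\tau_g(w)\ne0$. If there are none, there is nothing to prove. Use the library $\{0,tX\}$ and $m=\min\{1/2,L/(4n)\}$. Let $Q$ be the point mass at either $w$ or $w_\circ'$. In both cases one candidate is correct.

The event that all $n$ units have $W=w_\circ$ has probability $(1-m)^n\ge e^{-2mn}\ge\sqrt\delta\ge4\delta$. On this event the data have the same law in both cases. So in one case $|\hat f(1)-\psi|\ge|t|/2$ with probability at least $2\delta$. By (9), $\epsilon\ge mt^2/4$. Taking the supremum over $g$ and $w$,
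$$\epsilon\ge\frac{\kappa^2}{16}\min\{1,L/n\}.$$
Since $r_k(\delta)\le\kappa$, we also get $\frac kn r_k(\delta)^2\le32\epsilon$ for all $k\le\min\{n,2L\}$.

**Step 2: a test.** Let $t\pm\gamma\in[-1,1]$, and suppose $m=2\epsilon/\gamma^2\le1$. Take a selection method that achieves regret $\epsilon$ for the library $\{(t-\gamma)X,(t+\gamma)X\}$, and run it on $n$ draws from $P^m$. Report "high" if $\hat f(1)\ge t$ and "low" otherwise.

If $\psi\le t-\gamma$ and the report is "high", then (9) gives
$$\mathcal S(\hat f)\ge m\big[(t-\psi)^2-(t-\gamma-\psi)^2\big]\ge m\gamma^2>\epsilon .$$
So this error has probability at most $\delta$. The same holds for the report "low" when $\psi\ge t+\gamma$.

**Step 3: bisection.** Let $2L<k\le n$ and $\gamma_j=\frac12(3/4)^j$. Let $J$ be the largest $j\ge0$ with $\gamma_j^2\ge256n\epsilon/k$. If there is none, then $r_k(\delta)\le1<32\sqrt{n\epsilon/k}$.

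Otherwise, start from the interval $[-1,1]$. In round $j=0,\dots,J-1$, the current interval has the form $[t-2\gamma_j,t+2\gamma_j]$. Run the test with $\gamma=\gamma_j$ on $4(J-j)+5$ fresh samples and take the majority. This is allowed because $2\epsilon/\gamma_j^2\le k/(128n)\le1$. Keep $[t-\gamma_j,t+2\gamma_j]$ after "high" and $[t-2\gamma_j,t+\gamma_j]$ after "low". At the end, output the midpoint.

Suppose first that draws from $P_{g,Q}$ are unlimited. By (8), the probability that $\psi$ is ever discarded is at most $\sum_{i\ge1}\delta^{i+1}\le\delta/2$. The number of draws used is a sum of independent Bernoulli variables, with mean
$$\sum_{i=1}^J(4i+5)\frac{2n\epsilon}{\gamma_J^2}\Big(\frac9{16}\Big)^i\le\frac{37n\epsilon}{\gamma_J^2}\le\frac k6 .$$
By the Chernoff bound, it exceeds $k$ with probability at most $2^{-k}\le\delta/2$. In that case, stop and output zero.

The resulting estimator uses $k$ samples. With probability at least $1-\delta$, its error is at most
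$$2\gamma_J=\tfrac83\gamma_{J+1}<43\sqrt{n\epsilon/k}.$$
Together with Step 1, this gives $\mathrm{Peak}_n(\delta)\le43^2\epsilon$. Letting $\epsilon$ decrease to $\mathcal R_n(2,\delta)$ proves the lower bound. $\square$

For an ensemble of these candidates, the regret is the same whether it is measured against $\psi X$ or against $\tau_g(W)$. This proves the claim about ensembles made after Theorem 2.

## D Proofs of Theorem 3 and Corollary 4

Let $\Lambda\subseteq\{1,\dots,n\}$ satisfy $\sum_{s\in\Lambda}s\le2n$, and let $a_s\in[0,1]$ for $s\in\Lambda$. We build one stratum for each $s\in\Lambda$, in which one unknown covariate out of $64^s$ is a confounder.

In stratum $s$, the covariate is $W=(s,U)$ with $U\in\{-1,1\}^{64^s}$. The parameters are a sign $\sigma$ and an index $i_s\le64^s$ for each $s$. Write $\tilde D=2D-1$, let $Y\in\{-1,1\}$, and set
$$\mathbb E[\tilde D\mid W]=\frac{U_{i_s}}2,\qquad\mathbb E[Y\mid D,W]=\frac{\sigma a_s}3\big(\tilde D-2U_{i_s}\big).$$
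The effect in stratum $s$ is $2\sigma a_s/3$. Add two null values of $W$ at which $\tilde D$ and $Y$ are independent uniform signs.

**Lemma 11.** *In this model, for $\delta\le1/16$ and $L=\log(1/\delta)$,*
$$r_k(\delta)\le C\Big(\sqrt{\frac Lk}+\sum_{s\in\Lambda}a_s\min\Big\{1,\frac{s+L}k\Big\}\Big),\qquad\mathcal R_n(2,1/4)\ge\frac2{9n}\sum_{s\in\Lambda}sa_s^2 .$$

*Proof of the first bound.* We may assume $k\ge L$. On the first half of the sample, let $\hat\imath_s$ maximize over $i$ the sum of $\tilde DU_i$ in stratum $s$.

Let $q_{s,i}=\Pr(\text{stratum }s,\ U_i\ne U_{i_s})$. The variable $\tilde D(U_{i_s}-U_i)\mathbf 1\{\text{stratum }s\}$ is bounded by $2$, with mean $q_{s,i}$ and second moment $4q_{s,i}$. By Bernstein's inequality, $\Pr(\hat\imath_s=i)\le\exp(-ckq_{s,i})$. Take a union bound over the $64^s$ indices, allowing failure probability $\delta2^{-s-1}$ in stratum $s$. With probability at least $1-\delta/2$,
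$$q_{s,\hat\imath_s}\le C\min\{1,(s+L)/k\}\quad\text{for all }s .$$

On the second half, use inverse propensity weighting with propensity $\frac12+\frac14U_{\hat\imath_s}$, and $\frac12$ at the null values. The summands are bounded by $4$. Their conditional mean given $W$ is correct unless $U_{\hat\imath_s}\ne U_{i_s}$, in which case it is off by at most $4a_s$. The bias is thus at most $4\sum_sa_sq_{s,\hat\imath_s}$, and Hoeffding's inequality finishes the argument.

*Proof of the second bound.* Let $Q$ give stratum $s$ mass $s/(2n)$, with $U$ uniform, and put the remaining mass on $w_\circ$. Let $\bar P$ have this covariate law, with $\tilde D$ and $Y$ uniform signs independent of each other and of $W$.

In stratum $s$ with index $i$, the likelihood ratio with respect to $\bar P$ is
$$\ell_i=\Big(1+\frac{\tilde DU_i}2\Big)\Big(1+\frac{\sigma a_sY(\tilde D-2U_i)}3\Big)\in[0,3].$$
For fixed $(\tilde D,Y)$, its average over $U_i$ is exactly $1$. So under $\bar P$, within the stratum, the mean of $\ell_i\ell_{i'}$ is $1$ when $i\ne i'$ and at most $3$ when $i=i'$.

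Let $\Pi_\sigma$ be the law of $n$ observations when the indices are independent and uniform. With $(i'_s)$ an independent copy of the indices,
$$1+\chi^2(\Pi_\sigma\,\|\,\bar P^{\otimes n})\le\mathbb E\Big(1+\sum_{s\in\Lambda}\frac sn\mathbf 1\{i_s=i_s'\}\Big)^n\le\prod_{s\ge1}\big(1+(e/64)^s\big)\le1.046 .$$
Each $\Pi_\sigma$ is therefore within total variation $0.11$ of $\bar P^{\otimes n}$, and $\mathrm{TV}(\Pi_1,\Pi_{-1})\le0.22$.

Let $f=2a_s/3$ on stratum $s$ and $f=0$ elsewhere. Take $X=W$ and the library $\{f,-f\}$. The true CATE is $\sigma f$. Any output is at distance at least $\|f\|$ from $f$ or from $-f$. So for some parameter value, the regret is at least $\|f\|^2=\frac2{9n}\sum_ssa_s^2$ with probability at least $(1-0.22)/2>1/4$. $\square$

**Proof of Theorem 3.** We choose $\Lambda$ greedily from $\{1,\dots,n\}$. Among the remaining indices, select an $s$ that maximizes $sa_s^2$. Delete every remaining $k$, including $s$, for which
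$$a_k/a_s\in(1/2,2)\qquad\text{or}\qquad ka_k/(sa_s)\in(1/2,2).$$
Repeat until no index remains.

Every index deleted together with $s$ satisfies $ka_k^2\le sa_s^2$. Those of the first kind thus have $k<4s$, and contribute at most $16sa_s^2$ to $\sum_ka_k^2$. Those of the second kind have $k>s/4$, and contribute at most $4s^2a_s^2\sum_{k>s/4}k^{-2}\le32sa_s^2$. Hence
$$\sum_{k=1}^na_k^2\le48\sum_{s\in\Lambda}sa_s^2 .\tag{10}$$

If $s<s'$ are both selected, the two monotonicity assumptions give $a_{s'}\le a_s/2$ and $s'a_{s'}\ge2sa_s$. It follows that $s'\ge4s$, so $\sum_{s\in\Lambda}s\le4n/3$. Summing geometric series gives $\sum_{s\in\Lambda}a_s\le2$ and, for every $k\le n$,
$$\sum_{s\in\Lambda}a_s\min\{1,s/k\}=\frac1k\sum_{s\in\Lambda,\,s\le k}sa_s+\sum_{s\in\Lambda,\,s>k}a_s\le4a_k .$$

For $k\ge L$, Lemma 11 now gives $r_k(\delta)\le C(a_k+\sqrt{L/k}+L/k)\le C'a_k$. For $k<L$ we have $a_k=1\ge r_k(\delta)$. The regret bound follows from Lemma 11 and (10). $\square$

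**Proof of Corollary 4.** Take $\Lambda=\{s\}$ with $s=\lceil\sqrt n\rceil$ and $a_s=1$. Each nuisance lies in a known class of at most $2\cdot64^s$ bounded functions. Aggregation over that class has squared error $O(s/n)$ at fixed confidence (Lecué and Rigollet, 2014). The other two claims follow from Lemma 11. $\square$

## E Proofs for Sections 5 and 6

Constants in this appendix may depend on $\eta$. We use three known results. The first two concern $K$ covariate values, binary $D$ and $Y$, and propensities in $[\eta,1-\eta]$.

* **Fact 1** (Zeng et al., 2024, Theorem 2). For large $k$ and $K\lesssim k\log k$, the minimax mean squared error for $\mathbb E[\mathbb E(Y\mid W,D=1)]$ from $k$ samples is at least $cK^2/(k\log k)^2$.
* **Fact 2** (Tan and Syrgkanis, 2026). For $K\lesssim k\log k$, some ATE estimator has mean squared error at most $C\big(1/k+K^2/(k\log k)^2\big)$.
* **Fact 3** (Mendelson and Vershynin, 2003). Call points $w_i$ $\varepsilon$-shattered if there are levels $y_i$ such that each sign pattern $\sigma$ has some $h_\sigma\in\mathcal H$ with $\sigma_i(h_\sigma(w_i)-y_i)\ge\varepsilon$ for all $i$. Let $\mathrm{fat}(\varepsilon)$ be the largest size of such a set. For a class bounded by one and any probability measure, the $L^2$ covering numbers satisfy $\log N(\varepsilon)\le C\,\mathrm{fat}(c\varepsilon)\log(2/\varepsilon)$ for $0<\varepsilon<1$.

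### E.1 Proof of Theorem 5

**Upper bound.** Given $k$ units, choose $\gamma\in[0,1/\eta]^k$, as a function of $(W_i,D_i)_{i\le k}$, to minimize
$$I(\gamma)=\sup_{h\in\mathcal H}\Big|\frac1k\sum_i(\gamma_iD_i-1)h(W_i)\Big| .$$
Let $h_1$ be the outcome regression for the treated. Estimate $\mathbb E_Qh_1$ by $\frac1k\sum_i\gamma_iD_iY_i$. The error is
$$\frac1k\sum_i\gamma_iD_i\big(Y_i-h_1(W_i)\big)+(P_k-P)h_1+\frac1k\sum_i(\gamma_iD_i-1)h_1(W_i).$$
By Hoeffding's lemma, the first two terms are centered and sub-Gaussian with variance proxy $C/k$. For the first, we condition on all $(W_i,D_i)$.

The third term is at most $I(\gamma^*)$ in absolute value, where $\gamma_i^*=1/p(W_i)$. Symmetrization and contraction give $\mathbb EI(\gamma^*)\le2\mathfrak R_k/\eta$. By bounded differences, $I(\gamma^*)-\mathbb EI(\gamma^*)$ is sub-Gaussian with variance proxy $C/k$.

Treat the controls in the same way and subtract. Hölder's inequality over the six terms yields (A) with $b_k=4\mathfrak R_k/\eta$ and $v=C$. The sequence $\mathfrak R_k$ is nonincreasing, since an average is the mean of its leave-one-out averages. Theorem 1 gives the first upper bound.

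For the second, repeat each of $k$ points $m=\lfloor n/k\rfloor$ times. The inequalities of Jensen and Khintchine give $n\mathfrak R_n\ge\sqrt{m/2}\;k\mathfrak R_k$. Hence $\mathfrak R_k^2\le4n\mathfrak R_n^2/k$, and we sum over $k$.

**Lower bound.** Let $t_K$ be the supremum of all $t$ such that the restriction of $\mathcal H$ to some $K$ points contains $[-t,t]^K$, with $t_K=0$ if there is none. Fix such points and such a $t>0$.

Declare two of the points null, with $p=1/2$ and $Y=0$. On the others, let $Y=tDY'$, where $(W,D,Y')$ follows the model of Fact 1. This is a submodel with a null stratum. When $Q$ avoids the null points, its ATE is $t$ times the functional in Fact 1.

An ATE estimator with error at most $r$ at confidence $1-\delta$, divided by $t$ and clipped to $[0,1]$, has mean squared error at most $r^2/t^2+\delta$ for that functional. For $K$ at least a constant $K_0$, Fact 1 bounds this below by a positive constant at some $k\asymp K/\log K$. So $r_k(\delta)\ge ct$ whenever $\delta\le\delta_0$, for a small constant $\delta_0\le1/16$. Theorem 2 and the monotonicity of $r_k$ give
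$$\mathcal R_n(2,\delta)\ge c\,t_K^2\min\Big\{1,\frac K{n\log K}\Big\}\qquad(K\ge K_0).\tag{11}$$

Put $B=\max_{K\le n}Kt_K^2$. By (11), $B\le K_0+Cn\log(n)\,\mathcal R_n(2,\delta)$.

Suppose $K$ points are $\varepsilon$-shattered. The functions $(h_\sigma-h_{-\sigma})/2$ belong to $\mathcal H$ and realize every sign pattern with margin $\varepsilon$. By the separating hyperplane theorem, their convex hull contains $[-\varepsilon,\varepsilon]^K$. So $t_K\ge\varepsilon$, and on any $n$ points $\mathrm{fat}(\varepsilon)\le B/\varepsilon^2$. Fact 3 and Dudley's inequality give
$$\mathfrak R_n\le\frac Cn+\frac C{\sqrt n}\int_{1/n}^1\frac{\sqrt{B\log(2/\varepsilon)}}\varepsilon\,d\varepsilon\le\frac Cn+C\sqrt{\frac{B\log^3n}n}.$$
Hence $\mathfrak R_n^2\le C\log^4(n)\big(\mathcal R_n(2,\delta)+1/n\big)$.

**Hölder balls.** The sup-norm entropy is $O(\varepsilon^{-d/\beta})$, so Dudley's inequality gives $\mathfrak R_k\lesssim k^{-\beta/d}$ when $\beta<d/2$. This yields the upper bound. Disjoint bump functions give $t_K\gtrsim K^{-\beta/d}$, and (11) with $K=\lceil n\log n\rceil$ yields the lower bound. $\square$

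### E.2 Proof of Corollary 6

The lower bound is (11) with $t_K=1/2$.

For the upper bound, replace each $Y$ by a Bernoulli variable with mean $Y+1/2$. This preserves the ATE. At any fixed confidence level, Fact 2, Chebyshev's inequality and the bound $r_k\le1$ give
$$r_k^2\lesssim\frac1k+\min\Big\{1,\frac{K^2}{(k\log k)^2}\Big\}\qquad(k\ge2).$$
Splitting the sum at $k=K/\log K$ gives $\sum_{k\le n}r_k^2\lesssim\log n+K/\log K\lesssim K/\log K$. Apply Theorem 2 with failure probability $\min\{\delta,1/M\}$. $\square$

### E.3 Proof of Proposition 7

We may assume $L\le cn$, since the regret is at most $4$. Use only a $\mathrm{Poisson}(n/2)$ number of the observations. This number exceeds $n$ with probability at most $\delta/2$. We analyze the Poisson experiment.

Let $\lambda_w=nQ(\{w\})$. The treated and control counts in the cells are independent Poisson variables, with means at least $\eta\lambda_w/2$ in cell $w$. Let $N_w$ be the smaller of the two counts. Form $N_w$ disjoint treated–control pairs in each cell, and select the candidate with the smallest square loss on the outcome differences.

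Fix a candidate and let $\Delta=f_j-\tau_0$. Given the counts, Hoeffding's inequality shows that it is selected with probability at most $\exp(-\sum_wN_w\Delta(w)^2/8)$. We also have
$$\mathbb Ee^{-N_w}\le\exp\big(-c\min\{\lambda_w,\lambda_w^2\}\big).$$
For large $\lambda_w$ this follows from $\mathbb Ee^{-N_w}\le2e^{-c\lambda_w}$. For bounded $\lambda_w$ it follows from $\Pr(N_w\ge1)\ge c\lambda_w^2$.

Since $\Delta^2/8\le1$, Jensen's inequality and independence bound the selection probability by $\exp(-c\sum_w\Delta(w)^2\min\{\lambda_w,\lambda_w^2\})$. By a union bound, with probability at least $1-\delta/2$ the selected candidate satisfies
$$\sum_w\Delta(w)^2\min\{\lambda_w,\lambda_w^2\}\le CL .$$
For $a\in(0,1]$ we have $\lambda\le a+\min\{\lambda,\lambda^2\}/a$. Hence $n\|\Delta\|^2\le4aK+CL/a$. Taking $a=\min\{1,\sqrt{L/K}\}$ completes the proof. $\square$
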